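\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\SSur}{\mathrm{SS}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\seeapp}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\hfill$\square$\par\smallskip}

\begin{document}
\title{Algorithmic Recommendations and Multiproduct Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study markets in which sellers offer several products and privately know the cost of each. An algorithm observes values and posted prices and controls which product a unit-demand buyer can purchase, but it makes no payments and the buyer may decline. The objective is buyer surplus plus $1-\alpha$ times profit, with $\alpha\in(0,1]$. If costs are independent across sellers and of values, then for arbitrary bounded distributions some algorithm has an equilibrium that exactly attains the payoffs of the optimal direct mechanism. The proof rests on a sharp bound: in every optimal mechanism, the buyer's share of the gains from trade with each seller has geometric mean at least $e^{-1/\alpha}$. The equivalence extends to many symmetric buyers and nonlinear costs if every seller has at least two products. With multiproduct sellers, price discrimination can destroy almost all buyer surplus, and a merger can multiply it.
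\end{abstract}

\section{Introduction}

A shopping assistant has far fewer instruments than a regulator or a procurement agency. It cannot request cost reports, pay subsidies, or oblige anyone to buy. It only decides what to show, given the prices that sellers have chosen. In this paper, we ask how much is lost by having this single instrument.

\citet{IS} show that nothing is lost when each seller has one product and a regular cost distribution. Their argument starts from the explicit formula for the optimal mechanism in terms of virtual costs. The formula shows that the buyer is willing to pay the required prices, and it also underlies their findings that price discrimination is neutral and that a merger of identical sellers cannot help the buyer.

Most sellers, however, carry a catalog. Their private information is multidimensional, and the formula is then unavailable. Indeed, the design problem contains the optimal auction of several items to several bidders, for which no general closed form is known. An optimal mechanism may tie the terms on one product to those on another, and it may use infinitely many lotteries. It is unclear whether posted prices for individual products can support such an arrangement when the buyer is free to refuse each purchase.

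Our main result is that they can. We consider a unit-demand buyer and any number of sellers, each with any number of products. Costs are independent across sellers and of the buyer's values, but their distributions are otherwise arbitrary on a bounded set. The buyer can purchase only what is recommended. The designer puts weight one on buyer surplus and weight $1-\alpha$ on profit. For every $\alpha\in(0,1]$ and every optimal direct mechanism, some algorithm has an equilibrium with exactly the same buyer surplus, total surplus, and interim profits (Theorem~\ref{thm:equiv}).

Because we cannot solve for optimal mechanisms, we establish a property that all of them share. Take the seller types that generate positive gains from trade, and consider the fraction of those gains that goes to the buyer. This fraction is almost surely positive, and its geometric mean is at least $e^{-1/\alpha}$ (Theorem~\ref{thm:share}). The constant is sharp and does not depend on the number of sellers, the number of products, or the distributions. A positive share serves two purposes. It lets the seller price every product she sells below its expected value, so the buyer follows recommendations. It also leaves room to move revenue between products, so a price list can tell the algorithm which allocation the seller should receive.

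The exact implementation is an existence result, and it may respond to very small differences between prices. This sensitivity is needed only for exactness: an algorithm that accepts finitely many price lists comes arbitrarily close to the optimum. For $\alpha=0$, that is, for total surplus, the approximation still holds but exact equivalence can fail, even with one seller and two products.

Section~\ref{sec:implications} turns to applications. The share bound applies to revenue-optimal auctions with independent additive bidders and bounded values, where it says that the ratio of payment to value received has geometric mean at least $1/e$. We then show that two policy conclusions of the single-product theory do not carry over. Letting a two-product monopolist observe the buyer's values can eliminate almost all buyer surplus, even after the algorithm is redesigned. A merger of sellers of different products can raise buyer surplus by an arbitrarily large factor.

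Finally, we allow many ex ante symmetric buyers who face common prices, and sellers whose private information is an entire cost function. This covers fixed costs, economies of scope, and limited capacity. The equivalence continues to hold if each seller has at least two products (Theorem~\ref{thm:many}).

\medskip
\noindent\emph{Related literature.} We build on \citet{IS}, from whom we take the model, the objectives, and the idea that an algorithm can treat prices as reports. For $\alpha>0$, their payoff equivalence is the special case of Theorem~\ref{thm:equiv} with one product per seller and regular costs. Related work studies buyer-optimal information \citep{RS} and an intermediary who charges a privately informed seller for data \citep{Yang}. More recently, \citet{LYZ} study how recommendation rules affect prices in search markets, and \citet{Zhang} characterizes the welfare boundary for a family of softmax rules. Our benchmark is the set of all mechanisms.

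An algorithm resembles a pay-as-bid auction. With one-dimensional independent types, it is known how to convert an optimal mechanism into this format; see \citet[Appendix A]{HT}. Here bids are multidimensional, and each must also be acceptable to the buyer. Sending messages through the last digits of a bid is a familiar device \citep{CS}. What has to be shown is that optimal mechanisms leave room for it.

Theorem~\ref{thm:share} contributes to multidimensional mechanism design. Optimal auctions have been characterized through linear programming and duality \citep{CDW,KSTZ}. Our proof isolates one agent at a time, in the spirit of \citet{AFHHM}. For a single bidder, it is well known that payments can be taken to be nonnegative \citep{HN17}. For a single bidder and a single item, \citet{Tamuz} proves that revenue is at least $1/e$ times the geometric mean of the value. We are not aware of an earlier counterpart, type by type, for several items and several bidders.

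Our finite approximation adapts the matching arguments of \citet{HKM}, \citet{BH}, and \citet{DW}. The applications combine our equivalence with known facts about bundling: the gap between optimal and separate selling in \citet{HN19}, and the gains from pooling independent private information in \citet{Dana} and \citet{Armstrong}.

\section{Model}\label{sec:model}

A buyer with unit demand faces sellers $j=1,\dots,J$. Seller $j$ offers $K_j\ge1$ products. The buyer's value for product $k$ of seller $j$ is $v_{jk}\in[0,1]$, and the profile $\mathbf v$ of all values has an arbitrary distribution. Seller $j$'s type is her cost vector $c_j\in(0,1]^{K_j}$, which also has an arbitrary distribution. In particular, it may have atoms, and the costs of one seller's products may be correlated. We assume that $\mathbf v,c_1,\dots,c_J$ are independent.

A value of zero means that a product does not fit the buyer's request. Neither an algorithm nor a mechanism may assign such a product. This convention is vacuous when values are positive.

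An \emph{algorithm} $r$ maps the value profile and the sellers' price lists $\mathbf p=(p_1,\dots,p_J)$, where $p_j\in\mathbb R_+^{K_j}$, into a lottery over the products and the option of recommending nothing. We write $r_{jk}(\mathbf v,\mathbf p)$ for the probability of recommending product $k$ of seller $j$.

\paragraph{Timing.} The designer publicly commits to an algorithm. Each seller learns her own type, and the sellers simultaneously post price lists. The algorithm then makes its recommendation. The buyer does not know $\mathbf v$. She sees the recommended product and its seller's price list, and she either buys that product or buys nothing.\footnote{Our results also hold if she sees only the price of the recommended product. Our upper bounds do not depend on what she sees, and obedience survives when her information is coarsened.} A purchase gives her $v_{jk}-p_{jk}$ and gives the seller $p_{jk}-c_{jk}$. All other payoffs are zero.

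We study perfect Bayesian equilibria and, like \citet{IS}, let the designer select among them. All functions are Borel. Conditions on a seller's types, including best responses and incentive constraints, are required to hold on a set of types that has probability one.

\paragraph{Objective.} Let $\BS$ be expected buyer surplus, let $\SSur$ be expected total profit, and let $\TS=\BS+\SSur$. For $\alpha\in[0,1]$, the designer's objective is
\[
\W_\alpha\triangleq\alpha\BS+(1-\alpha)\TS=\BS+(1-\alpha)\SSur .
\]
We write $\TS^*$ for the total surplus of the efficient allocation.

\section{Analysis}\label{sec:analysis}

\subsection{An Example}

We begin with a market in which the algorithm gains from treating a seller's catalog as a whole.

\begin{example}[Categories]\label{ex:cat}
In a \emph{category market} there are $K$ categories, and each seller has at most one product in each. The buyer needs a product from one category, which is drawn uniformly. Products in that category have value $1$, and all others have value $0$.

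Suppose that one seller covers all categories and that her costs are independent and uniform. If the algorithm imposes a separate price ceiling on each product, the best ceiling is $1/2$ and buyer surplus is $1/4$.

Now fix $\bar p\in(1/2,1)$. Let the algorithm recommend the needed product if and only if no price exceeds $1$ and the \emph{average} of the $K$ prices is at most $\bar p$. The seller sets her average price at $\bar p$ whenever her average cost is below $\bar p$. As $K$ grows, this event has probability close to one, and buyer surplus approaches $1-\bar p$. The buyer can therefore obtain almost all of $\TS^*=1/2$.\hfill$\lozenge$
\end{example}

In the example, the price of a product that the buyer does not need affects whether another product is recommended. We next show that such links are flexible enough to reproduce any optimal mechanism.

\subsection{General Case}

A \emph{direct mechanism} observes $\mathbf v$ and collects cost reports $\mathbf c=(c_1,\dots,c_J)$. It assigns product $k$ of seller $j$ with probability $q_{jk}(\mathbf v,\mathbf c)$, where $\sum_{j,k}q_{jk}\le1$, and it specifies transfers from the buyer to the sellers. Let $T_j(c_j)$ be the expected transfer to type $c_j$, and define
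\[
Q_{jk}(c_j)\triangleq\E_{\mathbf v,\mathbf c_{-j}}[q_{jk}(\mathbf v,\mathbf c)],\qquad
V_{jk}(c_j)\triangleq\E_{\mathbf v,\mathbf c_{-j}}[v_{jk}\,q_{jk}(\mathbf v,\mathbf c)].
\]
Write $Q_j=(Q_{jk})_k$ and $V_j=\sum_kV_{jk}$. A type \emph{trades} if $Q_j(c_j)\neq0$. Its gains from trade consist of the seller's part and the buyer's part,
\[
U_j(c_j)\triangleq T_j(c_j)-c_j\cdot Q_j(c_j),\qquad B_j(c_j)\triangleq V_j(c_j)-T_j(c_j).
\]
Thus $\W_\alpha=\sum_j\E[B_j+(1-\alpha)U_j]$. A mechanism is \emph{admissible} if it is incentive compatible and individually rational for the sellers:
\begin{equation}\label{eq:IC}
U_j(c_j)\ge\max\{0,\;T_j(c_j')-c_j\cdot Q_j(c_j')\}\qquad\text{for all }j,\ c_j,\ c_j'.
\end{equation}
No participation constraint is imposed for the buyer.

\begin{lemma}[Implementation Lemma]\label{lem:impl}
Suppose that an admissible mechanism satisfies the following conditions for each seller $j$.
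\begin{enumerate}
\item Every type has either $B_j(c_j)>0$, or $Q_j(c_j)=0$ and $T_j(c_j)=0$.
\item If $K_j=1$, trading types with the same ratio $T_j/Q_j$ have the same $Q_j$.
\end{enumerate}
Then some algorithm has an equilibrium with the same $\BS$, $\TS$, and $(Q_j,T_j)_j$. Conversely, every equilibrium of every algorithm induces an admissible mechanism.
\end{lemma}
\seeapp{app:impl}

The price list of type $c_j$ must satisfy
\[
p_j\cdot Q_j(c_j)=T_j(c_j)\qquad\text{and}\qquad p_{jk}Q_{jk}(c_j)\le V_{jk}(c_j)\ \text{ for every }k .
\]
The equality gives the seller the right revenue, and the inequalities make the buyer obedient. If $B_j(c_j)<0$, there is no solution. If $B_j(c_j)=0$, the prices of all products sold are pinned down, and two types that need different allocations may be forced to post the same list. If $B_j(c_j)>0$, a multiproduct seller has a continuum of solutions, and we can select one that reveals $Q_j(c_j)$. Condition 2 plays this role for a single-product seller.

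The question is therefore whether optimal mechanisms leave the buyer a strictly positive payoff from each type.

\begin{definition}[$\alpha$-Optimal Mechanism]
An \emph{$\alpha$-optimal mechanism} maximizes $\W_\alpha$ among admissible mechanisms. The maximal value is denoted by $\W_\alpha^*$.
\end{definition}

\begin{theorem}[Buyer's Share]\label{thm:share}
Let $\alpha\in(0,1]$. In every $\alpha$-optimal mechanism and for every seller $j$, almost every type has either $B_j(c_j)>0$ or $B_j(c_j)=U_j(c_j)=0$. If the first case has positive probability, then
\begin{equation}\label{eq:share}
\exp\E\left[\log\frac{B_j}{B_j+U_j}\;\middle|\;B_j+U_j>0\right]\ \ge\ e^{-1/\alpha}.
\end{equation}
For each $\alpha$, no larger constant is valid in all markets.
\end{theorem}
\seeapp{app:share}

To see the idea, take one seller and $\alpha=1$, and view the mechanism as a menu. Lower the transfer on every option that gives the buyer less than $\varepsilon$, until it gives her exactly $\varepsilon$. Types that already gave her at least $\varepsilon$ do not move. Among the other types, those whose gains from trade exceed $\varepsilon$ stay in the market and now give her at least $\varepsilon$, whichever option they choose. The rest may leave. At an optimum, no such floor is profitable. Integrating these inequalities against $\dd\varepsilon/\varepsilon^2$ turns the gain from each type into the logarithm in \eqref{eq:share}, and the remaining terms add up to a constant.

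With several sellers, a type that switches options may take demand away from her rivals, whose own incentives are then disturbed. We deal with this by charging the seller shadow prices for the demand that she uses. These prices only lower the buyer's measured payoff, so they can be dropped from the final inequality.

\begin{theorem}[Equivalence]\label{thm:equiv}
Let $\alpha\in(0,1]$. An $\alpha$-optimal mechanism exists. For every such mechanism, some algorithm has an equilibrium with the same buyer surplus, total surplus, and interim profits, and with the same interim allocation for all types that generate positive gains from trade. In particular, the maximum of $\W_\alpha$ over algorithms and equilibria exists and equals $\W_\alpha^*$.
\end{theorem}
\seeapp{app:equiv}

Hence, for these objectives, a designer who controls recommendations gains nothing from the power to collect reports, make transfers, or compel purchases. In contrast to the regular single-product case, the optimal allocation need not be unique. The theorem applies to each optimal mechanism.

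\subsection{Finite Price Menus and Efficiency}

The construction in Lemma~\ref{lem:impl} may use arbitrarily fine features of prices. These can be avoided at an arbitrarily small cost.

\begin{proposition}[Finite Price Menus]\label{prop:finite}
Let $\alpha\in[0,1]$ and $\varepsilon>0$. There are finite sets $P_1,\dots,P_J$ of price lists and an algorithm that recommends nothing unless $p_j\in P_j$ for all $j$, such that some equilibrium attains $\W_\alpha\ge\W_\alpha^*-\varepsilon$. The size of $P_j$ is bounded by a number that depends only on $\varepsilon$, $J$, and $K_j$.
\end{proposition}
\seeapp{app:finite}

For $\alpha=0$, the proposition says that algorithms come arbitrarily close to efficiency. In the single-product model of \citet{IS}, they attain it. This is no longer true with two products, so the restriction to $\alpha>0$ in Theorem~\ref{thm:equiv} is necessary.

\begin{proposition}[Efficiency Need Not Be Attained]\label{prop:zero}
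Suppose that one seller has two products with independent uniform costs, and that $\mathbf v$ is equally likely to be $(1,0)$, $(0,1)$, or $(1,1)$. Then every equilibrium of every algorithm has $\TS<\TS^*$.
\end{proposition}
\seeapp{app:zero}

Efficiency requires the monopolist to receive the entire surplus. She must then charge $1$ for both products, and her prices cannot reveal which product is cheaper to supply.

\section{Economic Implications}\label{sec:implications}

\subsection{Optimal Auctions}\label{sec:auctions}

The category market of Example~\ref{ex:cat} is an auction of $K$ items. Regard seller $j$ as an additive bidder who values item $k$ at $x_{jk}=1-c_{jk}$. She wins item $k$ if she is chosen to supply the buyer when category $k$ is needed. Her interim probability of winning it is $KQ_{jk}$, and $V_{jk}=Q_{jk}$, so
\[
KU_j=\sum_kx_{jk}\,KQ_{jk}-KB_j .
\]
If we interpret $KB_j$ as her expected payment, admissible mechanisms are exactly the Bayesian incentive-compatible and interim individually rational auctions. Revenue is $K\cdot\BS$. After values are rescaled into $[0,1)$, Theorem~\ref{thm:share} with $\alpha=1$ gives the following.

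\begin{corollary}[Payments in Optimal Auctions]
Suppose that finitely many items are sold to additive bidders whose value vectors are bounded, nonnegative, and independent across bidders. Take any auction that maximizes revenue subject to Bayesian incentive compatibility and interim individual rationality. For each bidder, almost every type that receives positive expected value makes a positive expected payment. Across these types, the ratio of expected payment to expected value received has geometric mean at least $1/e$.
\end{corollary}

With one item and one bidder, this is the inequality of \citet{Tamuz}, applied to the types who buy.

\subsection{Market Segmentation}

A \emph{segmentation} gives each seller a signal about $\mathbf v$ before she sets prices. Values and signals are jointly independent of costs. The algorithm observes the signals and can be tailored to the segmentation. Under \emph{full segmentation}, sellers observe $\mathbf v$. For single-product sellers with regular costs, \citet{IS} show that the optimal buyer surplus is the same under all segmentations. Only one of the two inequalities survives in general.

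\begin{proposition}[Segmentation Is Not Neutral]\label{prop:seg}
For $\alpha\in(0,1]$, no segmentation raises the maximal value of $\W_\alpha$ over algorithms and equilibria. For every $\varepsilon>0$, there is a market with one seller and two products, whose costs are correlated, such that under full segmentation every algorithm and equilibrium give the buyer less than $\varepsilon$ times her maximal surplus without segmentation.
\end{proposition}
\seeapp{app:seg}

When the seller does not know what the buyer needs, the algorithm can reward a low price on one product with demand for another. Once the seller knows, demand for the other product is worthless to her, and the algorithm must screen each product separately. Thus, a well-designed assistant does not replace privacy when sellers carry catalogs.

\subsection{Mergers}

\citet{IS} show that, with identical products and regular i.i.d.\ costs, a merger weakly lowers the optimal buyer surplus. A merger of sellers of different products creates a multiproduct seller, and it can have the opposite effect.

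\begin{proposition}[Conglomerate Merger]\label{prop:merger}
Consider a category market with $K$ single-product sellers, one in each category. Costs are i.i.d.\ with distribution $F$ and mean $\bar c<1$. The maximal buyer surplus over algorithms and equilibria is $\max_p(1-p)F(p)$. If all sellers merge, it converges to $\TS^*=1-\bar c$ as $K\to\infty$. For suitable $F$ and $K$, the merger raises it by an arbitrarily large factor.
\end{proposition}
\seeapp{app:merger}

The gain depends on the algorithm's commitment. If the algorithm recommended any product whose value covers its price, every purchase would take place at price $1$, both before and after the merger.

\section{Extension}\label{sec:many}

We now allow many buyers and nonlinear costs. There are $N$ buyers with unit demand. Their value profiles are \emph{exchangeable}: the joint distribution is unchanged when buyers are relabeled. Seller $j$'s type is a cost function, which specifies a cost $c_j(n)\in(0,C]$ for each nonzero vector $n$ of quantities of her products with $\sum_kn_k\le N$. Here $C$ is an arbitrary constant, and producing nothing is free. Types are independent across sellers and of values, with otherwise arbitrary distributions.

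Each seller posts one price list for all buyers and serves all purchases. The algorithm privately recommends at most one product to each buyer, and it may correlate these recommendations. A direct mechanism assigns products to buyers and makes arbitrary transfers. We let $\BS$ and $B_j$ refer to the buyers' total payoff.

\begin{theorem}[Many Buyers and Nonlinear Costs]\label{thm:many}
Let $\alpha\in(0,1]$. An $\alpha$-optimal mechanism exists, and every such mechanism satisfies the conclusions of Theorem~\ref{thm:share} about $B_j$ and $U_j$. If $K_j\ge2$ for every $j$, then for every $\alpha$-optimal mechanism some algorithm has an equilibrium with the same buyer surplus, total surplus, and interim profits. No algorithm attains a higher value of $\W_\alpha$.
\end{theorem}
\seeapp{app:many}

Thus, steering buyers can replace nonlinear supply contracts, even though each seller charges a constant unit price for each product. We do not claim the equivalence for a single-product seller with nonlinear costs. Her price is determined by her average revenue, which may fail to identify the quantities that she should supply.

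\section{Conclusion}

The equivalence between recommendations and mechanisms does not depend on virtual costs or on one-dimensional private information. It holds because an optimal mechanism that favors the buyer leaves her a positive share of the gains from trade with each seller type. The neutrality of price discrimination and the harm from mergers, by contrast, can fail once sellers have several products.

We have maintained that costs are independent across sellers, that the designer knows the distributions and selects the equilibrium, and that buyers purchase only what is recommended. A natural next question is how much of the equivalence remains when a buyer who is directed to a seller can choose freely from that seller's catalog.

\appendix
\section{Proofs}

We discard null sets of types without further comment. When a single seller is under discussion, we drop her subscript.

\subsection{Proof of Lemma~\ref{lem:impl}}\label{app:impl}

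\noindent\textbf{Step 1 (Codewords).} Fix an injective Borel map $z:[0,1]^K\to\{0,1\}^{\mathbb N}$, for instance by interleaving binary digits. A \emph{codeword for $Q$} is a number of the form
\[
d\,10^{-m}+2\cdot10^{-m-1}+\sum_{i\ge1}z_i(Q)\,10^{-m-1-i},
\]
where $d$ and $m$ are nonnegative integers. For each $Q$, these numbers are dense in $\mathbb R_+$. A number is a codeword for at most one $Q$, because $z(Q)$ is the string that follows the last digit $2$ in its decimal expansion. Whenever we choose a codeword, we take the first suitable one in a fixed enumeration of the pairs $(d,m)$. This makes the choice Borel.

\medskip\noindent\textbf{Step 2 (Prices).} For each seller we construct a map $p^*$ from types to lists such that
\begin{equation}\label{eq:prices}
p^*(c)\cdot Q(c)=T(c),\qquad p^*_k(c)Q_k(c)\le V_k(c)\ \text{ for all }k,
\end{equation}
and such that types with the same list have the same $Q$.

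If $K=1$, trading types post $T/Q$, which is below $1$, and the other types post $2$. Conditions 1 and 2 give the required properties.

Let $K\ge2$. If $Q_k>0$, put $w_k=V_k/Q_k$. This lies in $(0,1]$ because products of value zero are never assigned. A trading type has $T\ge c\cdot Q>0$ and $B>0$, so $\theta\triangleq T/V$ lies in $(0,1)$. A type that does not trade has $T=0$, since otherwise $B=-T<0$.

If $Q_k=0$ for some $k$, the type posts $\theta w_k$ for each product with $Q_k>0$. For every other product she posts a codeword for $Q$ in $(2,3)$.

If $Q_k>0$ for all $k$, she posts a codeword $p_1$ for $Q$, together with
\[
p_2=\theta w_2+(\theta w_1-p_1)Q_1/Q_2,\qquad p_k=\theta w_k\quad(k\ge3).
\]
We take $p_1$ close enough to $\theta w_1$ that $0<p_k<w_k$ for all $k$.

In both cases \eqref{eq:prices} holds. If a list contains a price above $1$, that price is a codeword for $Q$. Otherwise its first price is. Hence the list determines $Q$.

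\medskip\noindent\textbf{Step 3 (Algorithm).} Let $\nu_j(\cdot\mid p_j)$ be a regular conditional distribution of $c_j$ given $p_j^*(c_j)=p_j$. There is a Borel set $P_j$ of lists, posted with probability one, such that for each $p_j\in P_j$ this distribution is concentrated on types that post $p_j$. If $p_i\in P_i$ for all $i$, set
\[
r_{jk}(\mathbf v,\mathbf p)=\int q_{jk}(\mathbf v,\mathbf c)\prod_i\nu_i(\dd c_i\mid p_i).
\]
Otherwise, recommend nothing.

\medskip\noindent\textbf{Step 4 (Equilibrium).} Let the sellers use $p^*_j$, and let the buyer follow recommendations. Suppose that seller $j$ posts $p_j\in P_j$, and let $c_j'$ be a type that posts this list. By independence and iterated expectations, her product $k$ is recommended with probability $\int Q_{jk}\,\dd\nu_j(\cdot\mid p_j)=Q_{jk}(c_j')$. When this is positive, the buyer's conditional expected value is
\[
\frac{\int V_{jk}\,\dd\nu_j(\cdot\mid p_j)}{Q_{jk}(c_j')}\ge p_{jk},
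\]
by \eqref{eq:prices}. So the buyer is obedient. After recommendations that have probability zero given the list, assign any belief and a best response; this affects no payoff.

Type $c_j$ therefore earns $T_j(c_j')-c_j\cdot Q_j(c_j')$ from the list of $c_j'$, and zero from any list outside $P_j$. By \eqref{eq:IC}, her own list is optimal. The equilibrium reproduces $Q_j$ and $T_j$. By iterated expectations it also reproduces the expected value of the purchased product, and hence $\BS$ and $\TS$.

\medskip\noindent\textbf{Step 5 (Converse).} Given an equilibrium, let $q$ be the purchase probabilities and let $T_j$ be expected revenue. By independence, a type $c_j$ that copies the possibly mixed strategy of $c_j'$ earns $T_j(c_j')-c_j\cdot Q_j(c_j')$. She earns zero by posting prices above $1$. Thus \eqref{eq:IC} holds.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:share}}\label{app:share}

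Fix seller $j$ and write $s=(\mathbf v,\mathbf c_{-j})$. An \emph{offer} is a pair $(a,t)$, where $t$ is a transfer and $a$ maps each $s$ into a nonnegative vector $(a_k(s))_k$ with sum at most one. It gives type $c$ the payoff $t-c\cdot\E_s[a(s)]$. The \emph{null offer} is $(0,0)$. A \emph{schedule} assigns an offer $(a(\cdot\mid c),T(c))$ to each type. We define $Q$, $V$, $U$, $B$, and admissibility for a schedule as for a mechanism. Its \emph{load} is
\[
\ell(s)\triangleq\E_c[a(s\mid c)].
\]
Every mechanism induces a schedule for each seller.

\begin{lemma}[Compactness]\label{lem:compact}
The admissible mechanisms with $U_j\le1$ for all $j$, viewed as points $(q,U_1,\dots,U_J)$ of $L^2$, form a convex and weakly compact set. So do the admissible schedules $(a,U)$ with $U\le1$. An $\alpha$-optimal mechanism exists, and if $\alpha>0$, every such mechanism has $U_j\le1$.
\end{lemma}
\begin{proof}
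The constraints are linear, so the sets are convex, and they are bounded. Along a subsequence of any norm-convergent sequence, the allocations, interim allocations, and profits converge almost everywhere. The constraints therefore hold in the limit on a set of full measure. So the sets are closed, and bounded closed convex subsets of a Hilbert space are weakly compact.

By \eqref{eq:IC}, $|U_j(c)-U_j(c')|\le1$. Subtracting the essential infimum of $U_j$ from $T_j$ preserves admissibility and yields $U_j\le1$. It raises $\W_\alpha$ by $\alpha$ times that infimum. The remaining claims follow because $\W_\alpha$ is a continuous linear function of $(q,U_1,\dots,U_J)$.
\end{proof}

\begin{lemma}[Replacement]\label{lem:replace}
Take an admissible mechanism in which seller $j$ has load $\kappa$, and an admissible schedule for $j$ with load $\ell\le\kappa$ almost everywhere. There is an admissible mechanism that gives $j$ this schedule and leaves $Q_{ik}$, $V_{ik}$, and $T_i$ unchanged for all $i\ne j$.
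\end{lemma}
\begin{proof}
Let the index $0$ mean that $j$ supplies nothing, and put $\kappa_0=1-\sum_{k\ge1}\kappa_k$. Let $\pi(s,k)$ be the distribution of what the other sellers supply in the original mechanism, conditional on $s$ and on $j$'s outcome being $k$, with $c_j$ integrated out.

In the new mechanism, first draw $j$'s outcome from the new schedule. If it is $k\ge1$, set $k'=k$. If it is $0$, draw a fictitious outcome $k'$ with probabilities proportional to $\kappa_0(s)$ for $k'=0$ and to $\kappa_{k'}(s)-\ell_{k'}(s)$ for $k'\ge1$. These weights sum to $1-\sum_{k\geq1}\ell_k(s)$, which is the probability of this case given $s$. Then draw the others' outcomes from $\pi(s,k')$, and keep their interim transfers.

The result is feasible, because cancelling one seller's supply preserves feasibility. Conditional on $s$, the index $k'$ has distribution $(\kappa_k(s))_{k\ge0}$. Hence the others' outcomes have their original distribution given $s$. Since $s$ contains their types and all values, their interim outcomes are unchanged.
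\end{proof}

We now prove the theorem. Fix an $\alpha$-optimal mechanism and a seller. Let $m^*$ be her schedule and $\kappa$ its load. Unless a subscript indicates otherwise, $B$ and $U$ refer to $m^*$. Let $\mathcal M$ be the set of admissible schedules with profits at most one, and let $\Phi(m)=\E[B_m+(1-\alpha)U_m]$. By Lemmas~\ref{lem:compact} and~\ref{lem:replace}, $m^*$ maximizes $\Phi$ over $\{m\in\mathcal M:\ell_m\le\kappa\}$.

\medskip\noindent\textbf{Step 1 (Shadow prices).} For bounded functions $\mu$ from states $s$ to $\mathbb R^K_+$, define
\[
L(m,\mu)=\Phi(m)+\E_s[\mu(s)\cdot(\kappa(s)-\ell_m(s))].
\]
We use the following case of the minimax theorem of \citet{Fan}. If $L$ is affine in each of two arguments that range over convex sets, and it is continuous in the first, whose domain is compact, then $\sup_m\inf_\mu L=\inf_\mu\sup_mL$. Here $\inf_\mu L(m,\mu)$ equals $\Phi(m)$ if $\ell_m\le\kappa$ almost everywhere, and $-\infty$ otherwise. Also, $L(m^*,\mu)=\Phi(m^*)$ for every $\mu$. So for every $\delta>0$ there is a $\mu$ with
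\begin{equation}\label{eq:lagr}
L(m,\mu)\le L(m^*,\mu)+\delta\qquad\text{for all }m\in\mathcal M.
\end{equation}
Fix $\delta$ and such a $\mu$. Define the buyer's \emph{net payoff} from an offer by
\[
\beta(a,t)=\E_s\Big[\sum_k(v_{k}-\mu_k(s))\,a_k(s)\Big]-t .
\]
It does not depend on which type takes the offer. Up to a constant, $L(m,\mu)$ is the expectation over types of the net payoff plus $1-\alpha$ times profit. Let $b(c)$ be the net payoff from type $c$'s offer under $m^*$, and let $\sigma=b+U$. The function $b$ is bounded, and $b\le B$.

\medskip\noindent\textbf{Step 2 (A floor on net payoffs).} Give the allocation parts of offers the weak topology of $L^2$, in which they form a compact metrizable set. Let $\mathcal O$ be the closure of the set of offers used by $m^*$. It is compact, since $0\le T\le2$. By continuity, no offer in $\mathcal O$ gives type $c$ more than $U(c)$. For $\varepsilon>0$, define the compact menu
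\[
\mathcal O_\varepsilon=\big\{\big(a,\;t-\max\{\varepsilon-\beta(a,t),0\}\big):(a,t)\in\mathcal O\big\}\cup\{(0,0)\}.
\]
Every offer in it other than the null offer has net payoff at least $\varepsilon$. No offer has become more attractive to the seller.

Let the types with $b(c)\ge\varepsilon$ keep their offers, which are still available and optimal. Let every other type choose a best offer in $\mathcal O_\varepsilon$. By the measurable maximum theorem the choice can be made measurably, and a bounded measurable map from types into $L^2$ has a jointly measurable version. We obtain a schedule in $\mathcal M$.

Consider the change in each type's contribution to $L$. If $b\ge\varepsilon$, there is none. If $b<\varepsilon<\sigma$, the type's modified offer gives her $U-(\varepsilon-b)>0$. She therefore earns at least this much, and she chooses an offer with net payoff at least $\varepsilon$. Her contribution rises by at least $(\varepsilon-b)-(1-\alpha)(\varepsilon-b)$. In the remaining case, her new contribution is nonnegative and her old one was $\alpha b+(1-\alpha)\sigma$. Thus the change is at least
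\[
g_\varepsilon(b,U)\triangleq
\begin{cases}
0&\text{if }\varepsilon\le b,\\
\alpha(\varepsilon-b)&\text{if }b<\varepsilon<\sigma,\\
-\alpha b-(1-\alpha)\sigma&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:lagr}, $\E[g_\varepsilon(b,U)]\le\delta$ for every $\varepsilon>0$.

\medskip\noindent\textbf{Step 3 (Averaging over floors).} Fix $\eta>0$, and write $\hat y=\max\{y,\eta\}$. For real $b$, $u\ge0$, and $\sigma=b+u$, direct integration gives
\begin{align*}
H_\eta(b,u)\triangleq\int_\eta^\infty g_\varepsilon(b,u)\,\frac{\dd\varepsilon}{\varepsilon^2}
&=\alpha\Big(\log\frac{\hat\sigma}{\hat b}-\frac b{\hat b}+\frac b{\hat\sigma}\Big)-\frac{\alpha b+(1-\alpha)\sigma}{\hat\sigma}\\
&=\alpha\log\frac{\hat\sigma}{\hat b}-\alpha\frac b{\hat b}-(1-\alpha)\frac\sigma{\hat\sigma}.
\end{align*}
By Step 2 and Fubini's theorem, $\E[H_\eta(b,U)]\le\delta/\eta$.

For fixed $u$, the function $H_\eta$ is continuous and nonincreasing in $b$. Indeed, away from the kinks, $\log\hat b+b/\hat b$ has derivative $1/\hat b$, while $\log\hat\sigma$ has derivative at most $1/\hat\sigma\le1/\hat b$. The ratio $\sigma/\hat\sigma=\min\{\sigma/\eta,1\}$ is nondecreasing. Since $b\le B$, we get $\E[H_\eta(B,U)]\le\delta/\eta$. The left side does not involve $\mu$, and $\delta$ was arbitrary. Hence
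\begin{equation}\label{eq:H}
\E[H_\eta(B,U)]\le0\qquad\text{for every }\eta>0 .
\end{equation}

\medskip\noindent\textbf{Step 4 (Limit).} We always have $H_\eta\ge-1$. As $\eta\downarrow0$,
\[
H_\eta(B,U)\to
\begin{cases}
\alpha\log\frac{B+U}{B}-1&\text{if }B>0,\\
0&\text{if }B=U=0,\\
+\infty&\text{if }B<0,\text{ or if }B=0<U.
\end{cases}
\]
By Fatou's lemma and \eqref{eq:H}, the limit has nonpositive expectation. So the third case has probability zero, and
\[
\alpha\,\E\Big[\log\frac{B+U}{B}\,;\ B>0\Big]\le\Pr[B>0].
\]
This is \eqref{eq:share}.

\medskip\noindent\textbf{Step 5 (Sharpness).} Take one seller with one product of value $1$. For $\rho\in(0,1)$, let $x=1-c$ have the distribution on $[\rho,1)$ given by
\begin{equation}\label{eq:pareto}
\Pr[x\ge t]=\frac{t^{-\alpha}-1}{\rho^{-\alpha}-1}.
\end{equation}
Its inverse hazard rate is $(x-x^{1+\alpha})/\alpha$. The envelope formula therefore gives $\W_\alpha=\E[x^{1+\alpha}Q]-\alpha\underline U$, where $\underline U\ge0$ is the lowest profit. So it is optimal always to trade at the price $1-\rho$. Then $B=\rho$ and $B+U=x$, and
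\[
\E\Big[\log\frac x\rho\Big]=\int_\rho^1\Pr[x\ge t]\,\frac{\dd t}t=\frac1\alpha-\frac{\log(1/\rho)}{\rho^{-\alpha}-1}.
\]
This tends to $1/\alpha$ as $\rho\downarrow0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

The next lemma deals with Condition 2 of Lemma~\ref{lem:impl}.

\begin{lemma}[Single-Product Sellers]\label{lem:single}
Let $\alpha>0$. Suppose that an admissible schedule of a single-product seller satisfies Condition 1, but Condition 2 fails on every set of types of probability one. Then some admissible schedule with the same load satisfies both conditions and has a strictly larger value of $\E[B+(1-\alpha)U]$. If the original schedule uses finitely many offers, the new one uses at most one more.
\end{lemma}
\begin{proof}
Suppose that trading types $c$ and $c'$ have the same price $p=T/Q$ and that $Q(c)>Q(c')$. By \eqref{eq:IC} for $c'$, we have $(p-c')Q(c')\ge\max\{0,(p-c')Q(c)\}$. This forces $p=c'$ and $U(c')=0$. At most one trading type has zero profit, because any lower type earns a positive profit by copying her. Call that type $c^*$. Higher types do not trade.

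Failure of Condition 2 thus means that $c^*$ is an atom and that a positive mass of lower types have price $c^*$ and a common allocation $\bar Q>Q(c^*)$. Let $c_0$ be one of them, and take $0<\delta<c^*-c_0$. A type $c\in(c_0,c^*)$ can earn $(c^*-c)\bar Q$. The payoff from her own offer is affine in cost, and by \eqref{eq:IC} it is weakly below this line at $c_0$ and at $c^*$. So her offer also has price $c^*$ and allocation $\bar Q$.

Give all types in $(c^*-\delta,c^*]$ the average of their offers. It has price $c^*$ and an allocation $Q_\delta\in(0,\bar Q)$. Lower the transfer of each type $c\le c^*-\delta$ by $\tau=\delta(\bar Q-Q_\delta)$. The load is unchanged.

The new schedule is admissible. A type $c\le c^*-\delta$ earns
\[
U(c)-\tau\ge(c^*-c)\bar Q-\tau\ge(c^*-c)Q_\delta>0 ,
\]
so she does not prefer the average offer or the null offer. A type $c\in(c^*-\delta,c^*]$ earns at most $(c^*-c)\bar Q-\tau\le(c^*-c)Q_\delta$ from a lower type's offer. No offer is profitable for types above $c^*$.

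Condition 1 is preserved. The types $c\le c^*-\delta$ had prices of at most $c^*$, because $U(c^*)=0$. They now have prices below $c^*$ and positive profits, so Condition 2 holds by the first paragraph.

Let $m_\delta=\Pr[c^*-\delta<c<c^*]$. Averaging preserves expected value and raises expected cost by at most $\delta m_\delta$. No type's profit rises. The objective, which is total surplus minus $\alpha$ times profit, therefore rises by at least
\[
\delta\big(\alpha(\bar Q-Q_\delta)\Pr[c\le c^*-\delta]-m_\delta\big).
\]
As $\delta\downarrow0$, we have $m_\delta\to0$, $Q_\delta\to Q(c^*)$, and $\Pr[c\le c^*-\delta]\to\Pr[c<c^*]>0$. So the gain is positive for small $\delta$.
\end{proof}

An $\alpha$-optimal mechanism exists by Lemma~\ref{lem:compact}. Take any such mechanism, and give the null offer to all types with $B_j=U_j=0$. This preserves admissibility and every $B_j$ and $U_j$. By Theorem~\ref{thm:share}, the resulting mechanism satisfies Condition 1. It satisfies Condition 2, since otherwise Lemmas~\ref{lem:single} and~\ref{lem:replace} would yield a strictly better mechanism. Lemma~\ref{lem:impl} now gives the algorithm and equilibrium. Its converse shows that no algorithm attains more than $\W^*_\alpha$.\hfill$\square$

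\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

First let $\alpha>0$. Start from an $\alpha$-optimal mechanism that satisfies Condition 1, and fix $\eta\in(0,1)$. We modify the sellers' schedules one at a time.

Partition the seller's trading types into cells $i=1,\dots,n$, with masses $m_i>0$, within which $Q$ varies by at most $\eta^2$ in the $\ell_1$ norm. We can take $n\le\lceil K/\eta^2\rceil^K$. Let $(a_i,t_i)$ be the average offer in cell $i$. Let $Q^i$ and $b_i>0$ be the averages of $Q$ and $B$ in that cell. Put
\[
u_i(c)=t_i+\eta b_i-c\cdot Q^i .
\]
Choose assignment probabilities $y_i(c)\ge0$ with $\sum_iy_i(c)\le1$ to maximize $\E[\sum_iy_iu_i]$ subject to $\E[y_i]\le m_i$ for each $i$. A maximizer exists by weak compactness. Let $Y$ be its value.

The $n$ mass constraints hold strictly at $y=0$, so they have Lagrange multipliers $\lambda_i\ge0$. Each type is assigned only to maximizers of $u_i(c)-\lambda_i$, where remaining unassigned counts as an option with payoff zero. Replace $y$ by its conditional expectation given the set of maximizers. This preserves that property, the masses $\E[y_i]$, and hence the value $Y$. Now $y$ takes at most $2^{n+1}$ values.

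Give type $c$ the offer $\sum_iy_i(c)\,(a_i,\ t_i+\eta b_i-\lambda_i)$. This schedule is admissible, and its load is at most the original load $\sum_im_ia_i$. The buyer's payoff from type $c$ is $\sum_iy_i(c)((1-\eta)b_i+\lambda_i)$, so Condition 1 holds.

To bound the loss, let $Z=\E[\sum_iy_ib_i]$, and let $B$ and $U$ refer to the original schedule. Assigning each trading type to its own cell is feasible, so
\[
Y\ge\E[U]+\eta\E[B]-\eta^2 .
\]
Averaging \eqref{eq:IC} over a cell gives $t_i-c\cdot Q^i\le U(c)$, so $Y\le\E[U]+\eta Z$. Hence $Z\ge\E[B]-\eta$. The new expected buyer payoff is at least $(1-\eta)Z\ge\E[B]-2\eta$. The new expected gains from trade are $Y+(1-\eta)Z\ge\E[B+U]-\eta$. So the objective falls by at most $2\eta$.

If the seller has one product, apply Lemma~\ref{lem:single} if necessary. Insert the resulting schedule by Lemma~\ref{lem:replace}, and proceed to the next seller. The final mechanism satisfies Conditions 1 and 2 and has value at least $\W_\alpha^*-2J\eta$. In the proof of Lemma~\ref{lem:impl}, a type's list depends only on $(Q,(V_k)_k,T)$. So at most $2^{n+1}+1$ lists are needed for each seller. Choosing $\eta\le\varepsilon/(2J)$ proves the claim.

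Now let $\alpha=0$. The Vickrey--Clarke--Groves mechanism that leaves each seller her marginal contribution is admissible and efficient, and it has $\SSur\le1$. Thus $\W^*_{\alpha'}\ge\TS^*-\alpha'$. Apply the first part with $\alpha'=\min\{\varepsilon/2,1\}$ and tolerance $\varepsilon/2$, and use $\TS\ge\W_{\alpha'}$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:zero}}\label{app:zero}

Suppose that an equilibrium is efficient. Type $c$ then generates the surplus
\[
S(c)=\tfrac13\big[(1-c_1)+(1-c_2)+(1-\min\{c_1,c_2\})\big],
\]
and $Q=-\nabla S$ almost everywhere. By \eqref{eq:IC}, $U$ extends to a convex Lipschitz function with $\nabla U=-Q$ almost everywhere. So $U-S$ is constant. Since $U\ge0$ and $S(1,1)=0$, the constant is nonnegative. Hence $\BS\le0$.

Every purchased product has value $1$ and a price of at most $1$. So almost every purchase is at price $1$. Product 1 is almost surely sold when $\mathbf v=(1,0)$, and prices are independent of $\mathbf v$. Therefore $p_1=1$ almost surely, and likewise $p_2=1$. The product sold when $\mathbf v=(1,1)$ is then independent of costs, which contradicts efficiency.\hfill$\square$

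\subsection{Proof of Proposition~\ref{prop:seg}}\label{app:seg}

Under any segmentation, a cost type can copy the entire signal-contingent strategy of another cost type. Averaging an equilibrium outcome over signals therefore gives an admissible mechanism. Its value is at most $\W^*_\alpha$, which is attained without segmentation by Theorem~\ref{thm:equiv}.

For the second claim, let $\mathrm{Rev}(x)$ be the supremum of revenues from selling items to one additive bidder with random values $x$. \citet[Theorem A]{HN19} show that for every $\varepsilon>0$ there is a random vector $x\in[0,1]^2$ such that
\[
\mathrm{Rev}(x_1)+\mathrm{Rev}(x_2)<\varepsilon\,\mathrm{Rev}(x).
\]
After scaling, we may assume that $x\in[0,1/2]^2$. Take the category market with two categories, one seller, and costs $c_k=1-x_k$. By Section~\ref{sec:auctions} and Theorem~\ref{thm:equiv}, the maximal buyer surplus without segmentation is at least $\mathrm{Rev}(x)/2$.

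Under full segmentation, condition on category $k$ being needed. Only product $k$ can be sold, and the seller's strategy is optimal conditional on this event. After we average over her other cost given $c_k$, the outcome is an incentive-compatible and individually rational mechanism for selling one item to a bidder with value $x_k$. Its revenue is the conditional buyer surplus, which is therefore at most $\mathrm{Rev}(x_k)$. Hence
\[
\BS\le\tfrac12\big(\mathrm{Rev}(x_1)+\mathrm{Rev}(x_2)\big)<\varepsilon\,\mathrm{Rev}(x)/2.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:merger}}\label{app:merger}

Before the merger, the auction of Section~\ref{sec:auctions} consists of $K$ separate problems, each with one item and one bidder. A posted price is optimal in each \citep{Myerson}, and it yields $\max_tt\Pr[1-c\ge t]=\max_p(1-p)F(p)$. Buyer surplus is total revenue divided by $K$, so the first claim follows from Theorem~\ref{thm:equiv}.

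After the merger, use the average-price ceiling of Example~\ref{ex:cat} with $\bar p\in(\bar c,1)$. The buyer is obedient because a recommended product has value $1$. The seller's profit from any list that meets the ceiling is her average price minus her average cost. So it is optimal for her to charge $\bar p$ for every product if her average cost is at most $\bar p$, and not to trade otherwise. Then
\[
\BS=(1-\bar p)\Pr\Big[\tfrac1K\textstyle\sum_kc_k\le\bar p\Big]\to1-\bar p
\]
by the law of large numbers. Since $\bar p$ can be arbitrarily close to $\bar c$ and $\BS\le\TS^*=1-\bar c$, the second claim follows.

Finally, let $1-c$ have the distribution \eqref{eq:pareto} with $\alpha=1$. The maximal buyer surplus before the merger is $\rho$, whereas $1-\bar c=\rho\log(1/\rho)/(1-\rho)$. The ratio diverges as $\rho\downarrow0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

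\noindent\textbf{Step 1 (Orders).} An \emph{order} for seller $j$ assigns one of her products to each buyer in some nonempty set. Its value is the sum of these buyers' values, and its cost is the cost of its quantity vector. A mechanism chooses a lottery over compatible profiles of orders, with at most one order per seller. Each seller has finitely many possible orders. After rescaling money, we can assume that their values and costs lie in $[0,1]$.

A seller's expected cost is linear in her vector of order probabilities, and cancelling her order preserves feasibility. These are the only features of products used in Lemmas~\ref{lem:compact} and~\ref{lem:replace} and in Steps 1--4 of the proof of Theorem~\ref{thm:share}. Those arguments therefore apply with $k$ ranging over orders. This proves existence and the conclusions about $B_j$ and $U_j$.

Take an optimal mechanism, give the null offer to the types with $B_j=U_j=0$, and return to the original units.

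\medskip\noindent\textbf{Step 2 (Symmetry).} Relabel the buyers uniformly at random, run the mechanism, and undo the relabeling. By exchangeability, for each cost profile this leaves unchanged the distribution of quantities and the expected total value from each product. So admissibility, $B_j$, and $U_j$ are unchanged.

For a given seller type, let $Q$ now denote the interim distribution of her quantity vector. Let $M_k$ be her expected sales of product $k$, and let $V_k$ be their expected total value. By symmetry, each buyer is assigned product $k$ with probability $M_k/N$. If $M_k>0$, the buyer's expected value conditional on this assignment is $V_k/M_k\in(0,1]$.

\medskip\noindent\textbf{Step 3 (Implementation).} Suppose that $K_j\ge2$ for all $j$. A trading type has $0<T<\sum_kV_k$, because costs are positive and $B>0$. Apply Step 2 of the proof of Lemma~\ref{lem:impl} with $M_k$ in place of $Q_k$, using codewords for the finite-dimensional vector $Q$. We obtain lists such that $p\cdot M=T$ and $p_kM_k\le V_k$, and such that each list determines $Q$.

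Define the algorithm as in Step 3 of that proof, by averaging the mechanism's lotteries over the types consistent with the posted lists. A buyer who is recommended product $k$ at list $p$ has conditional expected value $\int V_k\,\dd\nu(\cdot\mid p)/M_k\ge p_k$, so she is obedient. A type $c$ that posts the list of $c'$ earns $T(c')$ minus her own expected cost under $Q(c')$. This is her payoff from reporting $c'$ in the mechanism. Any other list yields zero. So the proposed strategies form an equilibrium with the mechanism's payoffs.

The converse in Lemma~\ref{lem:impl} holds by the same imitation argument, so no algorithm does better.\hfill$\square$

\end{document}
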